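# The critical order of inverse approximation for logistic networks with lattice weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three-layer logistic networks on $[0,1]^d$, $d\ge2$, whose inner weights form a grid $l\{0,\dots,n\}^d$. The scale $l$, the thresholds and the outer coefficients are unrestricted. We prove that an inverse theorem becomes possible at the order $\alpha_d=d^2/(2(d-1))$. A function whose best uniform approximation error is $O(n^{-\alpha})$ with $\alpha>\alpha_d$ is Hölder continuous. For every $\alpha<\alpha_d$ and every prescribed modulus of continuity, some continuous function has error $O(n^{-\alpha})$ and violates that modulus on every ball. The case $\alpha=\alpha_d$ is not decided.

**Keywords:** Inverse approximation theorem; Nearly exponential networks; Modulus of continuity; Rational points

## 1. Introduction

Feedforward networks with one hidden layer and a continuous sigmoidal activation are dense in the continuous functions on a cube (Cybenko, 1989). A quantitative theory also needs direct theorems, which derive a rate from smoothness, and inverse theorems, which derive smoothness from a rate.

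Ritter (1999) proved a direct theorem for the networks
$$g(x)=\sum_{\lambda\in\{0,\dots,n\}^d}a_\lambda\,\sigma(-l\lambda\cdot x+b_\lambda),\qquad l>0,\tag{1.1}$$
with a nearly exponential activation $\sigma$, the standard example being the logistic function. Xu and Wang (2006) and Wang and Xu (2010) passed to the second modulus of smoothness and asserted a converse: for $0<\alpha\le2$, the error is $O(n^{-\alpha})$ if and only if $\omega_2(f,t)=O(t^\alpha)$.

Goebbels (2020a) disproved the inverse inequality behind this assertion. Goebbels (2020b) showed that a related estimate fails even with a constant depending on $f$. For the logistic function, the direct estimates are sharp in the worst case up to logarithms (Maiorov & Meir, 2000; Goebbels, 2022). These results do not decide whether the rate attained by a fixed function implies some weaker smoothness. Recent inverse theorems of Liu, Mao, and Xu (2026) concern ReLU$^k$ networks with prescribed quasi-uniform parameters, under nestedness, coefficient or separation conditions. No such conditions hold in (1.1).

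We show that, for logistic networks in $d\ge2$ variables, the answer changes at
$$\alpha_d=\frac{d^2}{2(d-1)}.$$
Higher orders force Hölder continuity, and lower orders force no modulus of continuity at all. Since $\alpha_d>2$ for $d\ge3$, in these dimensions the converse of Wang and Xu cannot be repaired, for any $\alpha$ in its range, by weakening the modulus in its conclusion.

Section 2 states the theorem. Section 3 studies the ridge components of a network. Section 4 proves the theorem, and Section 5 concludes.

## 2. Notation and main results

Throughout, $d\ge2$, $\Omega=[0,1]^d$ and $\sigma(t)=1/(1+e^{-t})$. We write $\omega(f,t)$ for the modulus of continuity and $B$ for the unit ball with normalized measure. Positive constants $C,c$ may depend on all fixed data, but not on $n$.

**Definition 1.** $R_n^\sigma(d)$ is the set of functions (1.1), and $l$ is the *scale* of $g$. We put
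$$E_n(f)=\inf\{\|f-g\|_{C(\Omega)}:g\in R_n^\sigma(d)\}.$$

Let $\mathcal V_n$ be the set of primitive vectors in $\{0,\dots,n\}^d$. Write $|v|$ for the Euclidean norm, $\|v\|$ for the maximum norm, and $\bar v=v/|v|$. Collecting parallel weights gives
$$g(x)=\mathrm{const}+\sum_{v\in\mathcal V_n}h_v(\bar v\cdot x),\qquad h_v(t)=\sum_{j=1}^Ka_j\sigma(-jLt+b_j),\tag{2.1}$$
where $K=\lfloor n/\|v\|\rfloor$ and $L=l|v|$. The *profile* $h_v$ is a rational function of $e^{Lt}$ of degree at most $K^2$, whose denominator has nonnegative coefficients. The real parts of its poles are among the *centres* $b_j/(jL)$.

We need the direct theorem in the following form, which comes from Ritter's construction.

**Proposition 1.** *If $F\in C^s(\Omega)$, then $E_n(F)\le C_{s,d}\,n^{-s}\|F\|_{C^s}$.*

Indeed, $e^{-b}\sigma(t+b)\to e^t$ as $b\to-\infty$, and $(1-e^{-lx_i})/l\to x_i$ as $l\to0$. Hence the closure of $R_n^\sigma(d)$ contains the polynomials of degree $n$, and Jackson's theorem applies.

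**Theorem 1.** *Let $d\ge2$, let $\sigma$ be the logistic function, and let $\alpha_d=d^2/(2(d-1))$.*

*(i) If $f\in C(\Omega)$ and $E_n(f)=O(n^{-\alpha})$ for some $\alpha>\alpha_d$, then*
$$\omega(f,t)=O\big(t^{1/(25d)}\big).$$

*(ii) Let $0<\alpha<\alpha_d$, and let $\omega_0$ be a positive function with $\omega_0(t)\to0$ as $t\to0$. There is $f\in C(\Omega)$ with $E_n(f)=O(n^{-\alpha})$ such that, for every open ball $U\subset\Omega$,*
$$\limsup_{t\to0}\frac{\omega(f|_U,t)}{\omega_0(t)}=\infty .$$

**Remark 1.** In terms of the number $m=(n+1)^d$ of neurons, the critical rate is $m^{-1/2-1/(2(d-1))}$. The constant in (i) must depend on $f$, because a single neuron can be arbitrarily steep. The Hölder exponent has not been optimized.

**Remark 2.** The following heuristic explains $\alpha_d$. A very steep network is a sum of about $n^d$ jumps, whose normals are typically $n^{-d/(d-1)}$ apart. Jumps of size $n^{-d}$ then leave a discrepancy $(n^{-d}n^{-d/(d-1)})^{1/2}=n^{-\alpha_d}$. Lower bounds of this shape occur in Alexander (1990) and Mao and Xu (2025). The proof must also deal with the uneven distribution of rational directions, and with networks of intermediate steepness and huge coefficients.

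## 3. Separation and structure of the ridge components

We freely use the classical polynomial inequalities (DeVore & Lorentz, 1993) and the theorems of Minkowski and Blichfeldt (Cassels, 1959).

For primitive $v$, let $A(v)$ be the least value of $|v\wedge w|$ over $w\in\mathbb Z^d$ not parallel to $v$. Equivalently, it is the least determinant of a rank-two sublattice of $\mathbb Z^d$ containing $v$. We have $1\le A(v)\le|v|$.

**Lemma 1.** *For $q,a\ge1$, at most $Caq^{2\alpha_d-2}$ primitive vectors satisfy $\|v\|<2q$ and $A(v)<2a$.*

**Proof.** There are $O(\Delta^d)$ primitive rank-two sublattices of determinant at most $\Delta$ (Schmidt, 1968). One of determinant $\Delta\le Cq$ contains $O(q^2/\Delta)$ primitive vectors of length $O(q)$. Dyadic summation bounds the count by $Cq^2a^{d-1}$. It is also at most $Cq^d$. Take the geometric mean with weights $1/(d-1)$ and $(d-2)/(d-1)$. □

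The next lemma adapts the covering of lattice points by hyperplanes (Bárány, Harcos, Pach, & Tardos, 2001) so that one point is avoided quantitatively.

**Lemma 2.** *For $m\ge2$ and $v\in\mathcal V_m$ there is an even polynomial $Z_v$ of degree at most $Cm^2\log^2m/A(v)$ such that $|Z_v|\le1$ on the unit sphere, $Z_v(\bar v)=1$, and $Z_v(\bar w)=0$ for all $w\in\mathcal V_m\setminus\{v\}$.*

**Proof.** The lattice $\Lambda_w=\mathbb Z^d\cap w^\perp$ has determinant $|w|$. Let $s_1\le\dots\le s_{d-1}$ be the successive minima of $\Lambda_v$. The integer vectors orthogonal to the first $d-2$ minimal vectors form a rank-two lattice that contains $v$ and has determinant at most $s_1\cdots s_{d-2}$. Thus $s_1\cdots s_{d-2}\ge A(v)$, and Minkowski's second theorem gives $s_{d-1}\le R:=Cm/A(v)$.

For $w\ne v$, let $p_1,\dots,p_{d-1}$ realize the minima of $\Lambda_w$, and let $p_j$ be the first one not orthogonal to $v$. We claim that $|p_j|\le R$. This is clear if $|p_j|\le s_{d-1}$. Otherwise $|p_i|\ge s_i$ for all $i$, so $|p_{d-1}|\le Cm/A(v)$.

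By Blichfeldt's theorem, $\Lambda_w$ has at least $cR^{d-1}/m$ points $p$ with $|p|\le R$. One of $p$ and $p+p_j$ is not orthogonal to $v$. Hence $\Lambda_w$ contains at least $cR^{d-1}/m$ points of
$$\mathcal P=\{p\in\mathbb Z^d:|p|\le2R,\ p\cdot v\ne0\}.$$
Since $R\ge s_{d-1}$, each value of $p\cdot v$ occurs $O(R^{d-1}/|v|)$ times in $\mathcal P$. Therefore $\sum_{\mathcal P}|\bar p\cdot\bar v|^{-1}\le CR^d\log m$.

Retain the points of $\mathcal P$ independently with probability $\min(1,CmR^{1-d}\log m)$. By the union bound and Markov's inequality, some outcome $\mathcal P'$ meets every $\Lambda_w$, $w\in\mathcal V_m\setminus\{v\}$, and satisfies
$$\sum_{p\in\mathcal P'}|\bar p\cdot\bar v|^{-1}\le CmR\log^2m .$$
For $p\in\mathcal P'$ take the least odd $j\ge2/|\bar p\cdot\bar v|$. Then
$$\xi\mapsto\sin\Big(j\arcsin\Big(\frac{p\cdot\xi}{p\cdot\bar v}\sin\frac\pi{2j}\Big)\Big)$$
is a polynomial of degree $j$. It is bounded by one on the sphere, vanishes on $p^\perp$ and equals one at $\bar v$. Let $Z_v$ be the square of the product of these polynomials. □

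Fix an integer $r\ge d$. For $k\ge\max(2\deg Z_v,4r)$ put $k'=\lfloor k/(4r)\rfloor$ and
$$Q_{v,k}(\xi)=Z_v(\xi)\Big(\frac{\sin k'\vartheta}{2k'\sin(\vartheta/2)}\Big)^{2r},$$
where $\vartheta$ is the angle between $\xi$ and $\bar v$. On the sphere this is a polynomial of degree at most $k$. It vanishes at $-\bar v$, and
$$|Q_{v,k}(\xi)|\le C(1+k\vartheta)^{-2r}.\tag{3.1}$$

Let $\varpi(t)=c(1-t^2)^{(d-1)/2}$ be the density of $x_1$ on $B$. Let $U_j$ be its orthonormal polynomials, and write $h[j]=\int hU_j\varpi$. For a ridge sum $g=\mathrm{const}+\sum_wh_w(\bar w\cdot x)$ with given bounded profiles, define
$$T_Qg(t)=\sum_w\big(Q(\bar w)h_w(t)+Q(-\bar w)h_w(-t)\big).$$

**Lemma 3.** *(a) If all directions of $g$ belong to $\mathcal V_m$, then $T_{Q_{v,k}}g=h_v$ and $\sum_{j\ge k}h_v[j]^2\le C\|g\|_{L^2(B)}^2$.*

*(b) Let $v$ range over vectors with $1/k$-separated directions for which $Q_{v,k}$ is defined. Then $\sum_v|Q_{v,k}|\le C$ on the sphere, and every ridge sum $g$ satisfies*
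$$\sum_v\sum_{k\le j\le Mk}(T_{Q_{v,k}}g)[j]^2\le CM^{d-1}\|g\|_{L^2(B)}^2 .$$

**Proof.** We use three standard facts (Petrushev, 1998), valid for unit vectors $\xi,\eta$:

- $U_j(\xi\cdot x)$ is orthogonal on $B$ to all polynomials of lower degree.
- Its inner product with $U_j(\eta\cdot x)$ is $U_j(\xi\cdot\eta)/U_j(1)$.
- This kernel, multiplied by $\binom{j+d-1}{j}$, reproduces the polynomials of degree at most $j$ and of the parity of $j$ on the normalized sphere.

Thus the functions $\Pi_jg=\sum_wh_w[j]U_j(\bar w\cdot x)$, $j\ge1$, are orthogonal components of $g$. Apply the reproducing property to $Q(\xi)+(-1)^jQ(-\xi)$. The Cauchy–Schwarz inequality gives
$$|(T_Qg)[j]|\le Cj^{(d-1)/2}\|Q\|_2\|\Pi_jg\|_{L^2(B)}\qquad(j\ge\deg Q).\tag{3.2}$$
The identity in (a) follows from the zeros of $Q_{v,k}$, and the estimate follows by taking $Q=Q_{v,j}$ in (3.2).

In (b), separation and (3.1) give $\sum_v|Q_{v,k}|\le C$. Hence $\|\sum c_vQ_{v,k}\|_2^2\le Ck^{1-d}\sum c_v^2$. Now use (3.2) and duality, and sum over $j$. □

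We turn to properties specific to the logistic function.

**Lemma 4.** *If $g\in R_n^\sigma(d)$ has scale $l$, then $\|\nabla g\|_{C(\Omega)}\le Cn^{3d+3}(1+l)\|g\|_{C(\Omega)}$.*

**Proof.** As a function of $x_i$, $g$ is a quotient of polynomials in $e^{lx_i}$ of degree at most $D=n(n+1)^d$. The denominator has nonnegative coefficients, so its logarithmic derivative in $x_i$ lies in $[0,Dl]$. It therefore varies by a factor at most $e$ on an interval of length $\min(1,1/(Dl))$. Apply Markov's inequality to the numerator on such an interval. □

**Lemma 5.** *Let $n$ be large and $m\le n$. Suppose that $g\in R_m^\sigma(d)$ has scale $l\ge n^{10d}$ and that $|g|\le1$ on $3B$. Then there is $G=\mathrm{const}+\sum_{v\in\mathcal V_m}S_v(\bar v\cdot x)$ with*
$$\|g-G\|_{L^2(B)}\le n^{-d-1}.$$
*Here $S_v$ is a step function with $S_v(0)=0$ and at most $m/\|v\|$ jumps, each of size at most $\omega(g|_{2B},n^{d+5}/l)+e^{-n/2}$.*

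**Proof.** Fix $v$ and put $J=\#\mathcal V_m-1$. For $w\ne v$ choose $u_w\perp w$ with $u_w\cdot\bar v=1/L$ and $|u_w|\le dn^2/L$. The symmetric differences with steps $u_w$ annihilate all other profiles, a standard device for ridge functions. So the $J$th symmetric difference $\Delta^Jh_v$, with step $1/L$, is bounded by $2^J$ on $[-5/2,5/2]$.

Let $t_0\in[-2,2]$ have distance at least $(J+1)/L$ from the centres. In the variable $y=e^{L(t-t_0)}$, the function $\Delta^Jh_v$ is rational of degree $O(n^{d+2})$, and its poles satisfy $|\log|y||\ge3/2$. The modulus of its denominator varies by a factor at most $\exp(Cn^{d+2})$ on $1/e\le|y|\le e$. Extrapolating the numerator from $[1/e,e]$ gives $|\Delta^Jh_v|\le\exp(Cn^{d+2})$ on $|y|=1$.

Between consecutive centres we have $h_v(t)=\sum_{s\in\mathbb Z}c_se^{sLt}$. The operator $\Delta^J$ multiplies $c_s$ by $(2\sinh(s/2))^J$. Hence
$$|c_s|e^{sLt_0}\le\exp(Cn^{d+2})\qquad(s\ne0).$$
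Put $\delta=n^{d+3}/l$ and delete from $[-3/2,3/2]$ the open $\delta$-neighbourhoods of the centres. At a remaining point $t$, the choices $t_0=t\pm\delta/2$ give $|h_v(t)-c_0|\le e^{-n}$.

Replace $h_v$ by these constants, with one jump in each deleted component that meets $[-1,1]$, and move its value at zero into the constant term. On $B$ this changes $g$ by $O(n^de^{-n})$ outside $O(n^d)$ slabs of width $2\delta$.

A deleted component has length at most $2n\delta$. Cross it by a segment parallel to $v$, within distance $1/2$ of the axis $\mathbb Rv$. Distinct directions make angles at least $c/n^2$. Hence only a fraction $O(n^{d+3}\delta)$ of these segments meet a slab of another direction. The endpoints of any other segment give the stated bound for the jump. In particular $|G|\le Cn^d$, and the $L^2$ estimate follows. □

From now on, $\varepsilon>0$ is small, $n$ is large, and $N$ is the power of four in $[n^\varepsilon,4n^\varepsilon)$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{C_*}N^{-r/2})$ with $C_*$ independent of $r$. The integer $r$ will be chosen last.

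Fix an even real Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\operatorname{supp}\hat\phi\subset[-2,2]$. Put $\phi_\Xi(t)=\Xi\phi(\Xi t)$ and $\psi_\Xi=\phi_{2\Xi}-\phi_\Xi$. Fix a real $\chi\in C_c^\infty(-0.9,0.9)$ equal to one on $[-0.8,0.8]$.

Suppose that $N\le\Xi\le n^3$, and that $P$ is a polynomial of degree at most $N^{-1/2}\Xi$ whose norm in $L^2(-0.9,0.9)$ is bounded by a fixed power of $n$. The inequalities of Nikol'skii and Bernstein, with $r$ integrations by parts, give
$$(\chi P)*\psi_\Xi'=\mathrm{negl}.\tag{3.3}$$

Lemma 3 controls a profile only modulo polynomials. The next lemma shows that this suffices to localize its high frequencies. The rank argument is a version of Kronecker's theorem on Hankel forms with rational symbols.

**Lemma 6.** *Let $h$ be a profile as in (2.1), with $L\le n^{11d}$, and let $P$ be a real polynomial of degree at most $k$. Suppose that $k\ge\max(K^2,N)$, $Nk\le\Xi\le n^3$, and $u=h+P$ satisfies $\|u\|_{L^2(-0.9,0.9)}\le1$. Then $(\chi u)*\psi_\Xi'$ is negligible on $[-1/2,1/2]$ outside a set of measure at most $4K^2N/\Xi$.*

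**Proof.** *Step 1: the size of $P$.* Move the constant term of $P$ into $h$. Write $h=\mathcal N(e^{Lt})/\mathcal D(e^{Lt})$, where $\mathcal D$ has nonnegative coefficients and $\mathcal D(1)=1$. Put
$$p(z)=P(z/L),\qquad F(z)=\mathcal N(e^z)+\mathcal D(e^z)p(z),\qquad M(\rho)=\max_{|z|\le\rho}|F(z)|.$$
We have $F(z+2\pi i)-F(z)=\mathcal D(e^z)\big(p(z+2\pi i)-p(z)\big)$. So the polynomial $p(z+2\pi i)-p(z)$ is bounded by $2M(10)$ on $[0,1]$. Extrapolate it, sum to bound $p(2\pi ij)$ for $0\le j\le k$, and interpolate at these points. This gives
$$|p(z)|\le n^{Ck}M(10)\qquad(|z|\le100).\tag{3.4}$$
The same kind of bound follows for $\mathcal N$ on the unit circle. Hence $M(100)\le\Gamma M(10)$ with $\Gamma=n^{Ck}$. By Hadamard's three circles theorem, $M(10\rho)\le\Gamma M(\rho)$ for all $\rho\le10$.

Take $\rho=\min(1,0.9L)$. The root mean square of $F$ on $[-\rho,\rho]$ is at most $Ce^k\sqrt{1+L}$. On $|z|\le\rho$, the Taylor polynomial of degree $s$ differs from $F$ by at most $\Gamma^2100^{-s}M(\rho)$. It is also bounded there by $6^s$ times its own root mean square on $[-\rho,\rho]$. Taking $s=\lceil Ck\log n\rceil$ and absorbing the remainder, we obtain $M(\rho)\le n^{Ck}$.

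If $L\le1/(100k)$, then $|\mathcal D(e^{Lt})|\ge1/2$ on the disc $|t|\le9$, so $|u|\le n^{Ck}$ there. On $[-1,1]$, $u$ is then within $e^{-k}$ of a polynomial of degree $O(k\log n)$, and (3.3) proves the lemma. Otherwise $\rho\ge n^{-4}$. Then $O(\log n)$ applications of the growth bound, followed by (3.4), give
$$|P(t)|\le e^{Ck\log^2n}(1+|t|)^k.\tag{3.5}$$

*Step 2: a form of small rank.* Let $\mathcal T$ be the Fourier multiplier $\tanh(\pi\xi/L)/\tanh(\pi\Xi/L)$. Its norm on $L^2$ is at most $1+L$. It is a multiple of principal value convolution with $1/\sinh(Lt/2)$. For smooth $w$ and $f_1,f_2\in C_c^\infty$, the form
$$\mathcal B_w(f_1,f_2)=\int w\,(f_1\mathcal Tf_2+f_2\mathcal Tf_1)$$
is therefore a multiple of
$$\iint\frac{w(s)-w(t)}{\sinh(L(s-t)/2)}f_1(s)f_2(t)\,ds\,dt .$$
Since $(\mathcal N(y)\mathcal D(y')-\mathcal N(y')\mathcal D(y))/(y-y')$ has degree less than $K^2$ in each variable, $\mathcal B_h$ has rank at most $K^2$.

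Choose a Gevrey bump $\hat\gamma$, positive on $(1/4,3)$ and zero elsewhere, such that $|\gamma(t)|\le C\exp(-|t|^{1-\varepsilon/6})$. Put $\gamma_x(t)=\gamma(\Xi(t-x))$. Then $\mathcal T\gamma_x(t)=\tilde\gamma(\Xi(t-x))$, where $\tilde\gamma$ stays in a bounded set of Schwartz functions and $\hat\gamma/4\le\hat{\tilde\gamma}\le3\hat\gamma$.

The spectrum of $\gamma_x\mathcal T\gamma_y$ avoids zero, so $\mathcal B_P(\gamma_x,\gamma_y)=0$. For $|x|\le0.6$, (3.5) gives
$$\|(1+|P|)(1-\chi)\gamma_x\|_2\le\exp(-cN^{1/2}k).$$
Consequently, for $|x|,|y|\le0.6$,
$$W(x,y):=\mathcal B_{\chi u}(\gamma_x,\gamma_y)=\mathcal B_u(\chi\gamma_x,\chi\gamma_y)+\mathrm{negl}=\mathcal B_h(\chi\gamma_x,\chi\gamma_y)+\mathrm{negl}.$$
By rapid decay, $W(x,y)$ is negligible when $|x-y|\ge N/\Xi$.

Let $\eta$ be a common negligible bound for these errors. If $|W(x,x)|>2(K^2+1)\eta$ at $K^2+1$ points that are $N/\Xi$-separated, the corresponding matrix of $\mathcal B_h$ is strictly diagonally dominant. This contradicts the rank bound. Thus $W(x,x)$ is negligible on $[-0.6,0.6]$ outside $K^2$ intervals of length $2N/\Xi$.

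Finally, $x\mapsto W(x,x)$ is bounded on $\mathbb R$, and is the convolution of $\chi u$ with $2(\gamma\tilde\gamma)(-\Xi\,\cdot)$. The Fourier transform of $\gamma\tilde\gamma$ is bounded below on $[1,4]$. Since $u$ is real, division on the negative frequencies gives
$$(\chi u)*\psi'_\Xi(t)=\operatorname{Re}\int W(x,x)\,\Xi^3\Theta(\Xi(t-x))\,dx,$$
with $\Theta$ in a bounded set of Schwartz functions. Enlarge each exceptional interval by $N/\Xi$ on both sides. □

## 4. Proof of Theorem 1

We first prove (i). The following uncertainty principle bounds the low frequencies of a sparse measure by its high frequencies.

**Lemma 7.** *Let $\mu$ be a finitely supported signed measure of total variation at most $n^{d+1}$. Let $\kappa\ge N^3$, and for $0\le i\le I$ let $\Xi_i=N^i\kappa\le n^3$ and $u_i=\mu*\phi_{\Xi_i}$. Let $X$ have measure at most $CN^{-2}/\kappa$ and contain the $2N/\Xi_I$-neighbourhood of $\operatorname{supp}\mu$. For $0<\varrho\le1$ put $J_i=[-\varrho-i/N,\varrho+i/N]$. If*
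$$\sum_{i<I}|u_{i+1}-u_i|\le F_1+F_2\quad\text{on }J_I\setminus X,$$
*then*
$$\int_{J_0}|u_0|\le C\|F_1\|_{L^1(J_I)}+C(N/\kappa)^{1/2}\|F_2\|_{L^2(J_I)}+\mathrm{negl}.$$

**Proof.** Note that $I\le3/\varepsilon$. Partition $\mathbb R$ into cells of level $i$, of length $1/(N\Xi_i)$. Let $Y_i$ be the union of the cells in which $X$ has density greater than $1/2$. Then $Y_0$ is empty, and $u_I$ is negligible both off $Y_I$ and off $X$. In particular, $|u_i|\le F_1+F_2+\mathrm{negl}$ on $J_I\setminus X$.

Let $Y^+$ be the union of the cells of level $i$ within $N/\Xi_i$ of $Y_{i+1}$. Its measure is at most $6N^3|X|\le CN/\kappa$. Since $u_i=u_{i+1}*\phi_{\Xi_i}$,
$$\int_{J_i\setminus Y^+}|u_i|\le C\int_{J_{i+1}\setminus Y_{i+1}}|u_{i+1}|+\mathrm{negl}.$$
On a cell $D$ of level $i$, $u_i$ differs negligibly from its Taylor polynomial of degree $r$. If $D$ is not in $Y_i$, Remez's inequality gives $\int_D|u_i|\le C\int_{D\setminus X}|u_i|+\mathrm{negl}$. Sum over the cells of this kind in $Y^+$ that meet $J_i$. Then
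$$\int_{J_i\setminus Y_i}|u_i|\le C\int_{J_{i+1}\setminus Y_{i+1}}|u_{i+1}|+C\|F_1\|_1+C|Y^+|^{1/2}\|F_2\|_2+\mathrm{negl}.$$
Iteration proves the lemma. □

**Proposition 2.** *Let $\alpha_d<\alpha\le d+1$, and let $f\in C(3B)$ be nonconstant on $\frac15B$. Suppose that $g_m\in R_m^\sigma(d)$, of scale $l_m$, satisfy $|g_m|\le1$ and $|f-g_m|\le Cm^{-\alpha}$ on $3B$ for all $m$. If $n$ is large and $l_n\ge n^{10d}$, then*
$$\omega(f,n^{d+5}/l_n)\ge cn^{-5/4}.$$

**Proof.** For $m\le n$, let $G_m=g_m$ if $l_m<n^{10d}$. Otherwise let $G_m$ be given by Lemma 5. Then $\|G_n-G_m\|_{L^2(B)}\le Cm^{-\alpha}$. Let $S_v$ be the profiles of $G_n$, and put $\mu_v=S_v'$. The total variations of these measures sum to $O(n^d)$.

Let $q_0\asymp n^{1/(4d)}$ be a power of two. Divide the vectors of $\mathcal V_n$ with $\|v\|\ge q_0$ into $O(\log^2n)$ classes
$$q\le\|v\|<2q,\qquad a\le A(v)<2a,$$
where $q$ and $a$ are powers of two. In each class put $\kappa_v=\kappa=N^3q^2/a$, and define
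$$M_v(\varrho)=\int_{-\varrho}^\varrho|\mu_v*\phi_{\kappa_v}|,\qquad M(q,\varrho)=\sum_{\|v\|\ge q}M_v(\varrho).$$
We shall show that $M(q_0,1/4)\to0$.

*Step 1: one frequency band.* Fix a class and $\varrho\le1/3$. Let $I$ be the least integer with $N^{I-3}\ge n/q$, and let $\Xi_i=N^i\kappa$. Then $\Xi_I\le N^7n^2\le n^3$. For $0\le i<I$ put
$$k=\Xi_i/N,\qquad m=\lfloor qN^{(i-3)/2}\rfloor\in[1,n],\qquad\Psi=\phi_{\Xi_{i+1}}-\phi_{\Xi_i}.$$
Lemma 2, applied to $\mathcal V_{\max(m,2q)}$, gives $\deg Z_v\le k/2$. So $Q_v=Q_{v,k}$ is defined. The directions in the class are separated by $ca/q^2\ge1/k$.

Let $h_v$ be the profile of $G_m$, which is zero if $v\notin\mathcal V_m$. Put $u=h_v-\sum_{j<k}h_v[j]U_j$ and write
$$T_{Q_v}G_n=u+e_0+e_1+e_2.$$
Here $e_0$ has degree less than $k$. The terms $e_1$ and $e_2$ are the parts of $T_{Q_v}(G_n-G_m)$ with indices $k\le j\le N^3k$ and $j>N^3k$, respectively. By Lemma 3, $u$ has bounded norm in $L^2(\varpi)$, and all four norms are bounded by a fixed power of $n$.

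By (3.3), $(\chi e_0)*\Psi'$ is negligible. So is $(\chi e_2)*\Psi'$, because Jackson's theorem approximates $\chi\Psi'(t-\cdot)/\varpi$ negligibly well by polynomials of degree $N^3k=N\Xi_{i+1}$.

The term $(\chi u)*\Psi'$ is negligible on $[-1/2,1/2]$ outside a set of measure
$$8(m/q)^2N/\Xi_i\le8N^{-2}/\kappa .$$
For a logistic profile this is Lemma 6, summed over the dyadic bands that make up $\Psi$. For a step profile, delete the $N/\Xi_i$-neighbourhoods of the jumps and apply (3.3) to $u-h_v$.

Call $w\in\mathcal V_n\setminus\{v\}$ *near* $v$ if their angle is at most $N/k$. By (3.1), on $[-1/2,1/2]$ outside the exceptional set,
$$|\mu_v*\Psi|\le\sum_{w\text{ near }v}|Q_v(\bar w)|\,|\mu_w*\Psi|+|(\chi e_1)*\Psi'|+\mathrm{negl}.\tag{4.1}$$

*Step 2: the two terms in (4.1).* If $w$ is near $v$, both $A(v)$ and $A(w)$ are at most $|v||w|N/k$. The first bound gives $|w|\ge cNq$. The second then gives $\kappa_w\ge cN^2k|w|/|v|\ge cN^3k$. Hence
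$$\|w\|\ge N^{1/2}q,\qquad\kappa_w\ge2\Xi_{i+1},$$
and so $\mu_w*\Psi=(\mu_w*\phi_{\kappa_w})*\Psi$. Recall that $\sum_v|Q_v(\bar w)|\le C$. The $L^1(J_I)$ norms of the first term in (4.1), summed over the class, are therefore at most
$$CM(N^{1/2}q,\varrho+C/N)+\mathrm{negl}.$$

For the second term, use Lemmas 1 and 3(b) and the bound $\Xi_{i+1}\le4N^7m^2/a$. They give
$$\begin{aligned}\Big(\frac N\kappa\Big)^{1/2}\sum_v\|(\chi e_1)*\Psi'\|_2&\le C\,\frac{\sqrt a}{q}\cdot\frac{N^7m^2}{a}\cdot\sqrt a\,q^{\alpha_d-1}\cdot N^{3(d-1)/2}m^{-\alpha}\\&\le CN^{3d+4}q^{\alpha_d-\alpha}.\end{aligned}$$
The last step uses $2<\alpha\le d+1$ and $m\ge qN^{-3/2}/2$.

*Step 3: induction on the height.* Apply Lemma 7 to each $\mu_v$. Take for $X$ the union of the exceptional sets and the $2N/\Xi_I$-neighbourhoods of the at most $n/q$ jumps. Summing over classes gives, for dyadic $q\ge q_0$,
$$M(q,\varrho)\le C\log^2n\,\Big(N^{3d+4}q^{\alpha_d-\alpha}+M(N^{1/2}q,\varrho+C/N)\Big)+\mathrm{negl}.$$
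Since $M(q,\cdot)=0$ for $q>n$, this recursion ends after $O(1/\varepsilon)$ steps. Choose $\varepsilon$ with $(3d+4)\varepsilon<(\alpha-\alpha_d)/(4d)$, and then choose $r$ large. It follows that $M(q_0,1/4)\to0$.

*Step 4: a large jump.* Choose $\zeta\in C_c^\infty(\frac15B)$ and $j$ with $\int f\,\partial_j\zeta\ne0$. Let $\zeta_v(t)$ be the integral of $\zeta$ over the hyperplane $\bar v\cdot x=t$. Then
$$\int G_n\,\partial_j\zeta\,dx=-\sum_v\bar v_j\int\zeta_v\,d\mu_v .$$
The left side stays away from zero. Since $\zeta_v-\zeta_v*\phi_{\kappa_v}$ is negligible, the terms with $\|v\|\ge q_0$ contribute at most $CM(q_0,1/4)+\mathrm{negl}$. The other terms contain $O(nq_0^d)=O(n^{5/4})$ jumps. One of these jumps therefore has size at least $cn^{-5/4}$. Lemma 5 and $|f-g_n|\le Cn^{-2}$ finish the proof. □

We can now complete (i). Assume that $f$ is nonconstant and, after decreasing $\alpha$, that $\alpha\le d+1$. Choose $g_n\in R_n^\sigma(d)$, of scale $l_n$, with error $O(n^{-\alpha})$. After multiplying by a constant, all $|g_n|\le1$ on $\Omega$. By Lemma 4, for every $m$,
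$$\omega(f,t)\le Cm^{-2}+Cm^{3d+3}(1+l_m)t.\tag{4.2}$$
There is an interior point at which $f$ is not locally constant. Rescale a small ball about it to $3B$, which multiplies all scales by one constant. By Proposition 2, for large $n$ either $l_n\le Cn^{10d}$ or
$$\omega(f,Cn^{d+5}/l_n)\ge cn^{-5/4}.$$
In the second case compare with (4.2) at $m=\lfloor n^{3/4}\rfloor$. In both cases,
$$1+l_n\le n^{11d}\big(1+l_{\lfloor n^{3/4}\rfloor}\big).$$
Induction gives $1+l_n\le Cn^{44d}$. Now (4.2), with $m\asymp t^{-1/(47d+5)}$, yields $\omega(f,t)\le Ct^{2/(47d+5)}$. Since $2/(47d+5)\ge1/(25d)$, assertion (i) is proved.

We turn to (ii). Let $H$ be the indicator of $(0,\infty)$, and let $\mathcal H_n$ consist of the functions
$$G(x)=a_0+\sum_{\lambda\in\{0,\dots,n\}^d\setminus\{0\}}a_\lambda H(\lambda\cdot x-t_\lambda).$$
Such a function may use $\lfloor n/\|v\|\rfloor$ hyperplanes with primitive normal $v$. Hence $\mathcal H_n+\mathcal H_m\subset\mathcal H_{n+m}$. Replacing $H(t)$ by $\sigma(lt)=1-\sigma(-lt)$ gives $G^l\in R_n^\sigma(d)$. By compactness,
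$$\limsup_{l\to\infty}\|G^l-G\|_\infty\le\max_{x\in\Omega}\sum_{\lambda\ne0:\ \lambda\cdot x=t_\lambda}|a_\lambda|.\tag{4.3}$$
Let $B_1,B_2,\dots$ list the open balls in $\Omega$ with rational centre and radius, each infinitely often.

**The case $d=2$.** For small $c$, the set
$$\Theta=\{\theta\in[1/4,3/4]:\operatorname{dist}(q\theta,\mathbb Z)\ge cq^{\alpha-3}\text{ for all integers }q\ge1\}$$
has positive measure. Dirichlet's theorem gives, for $\theta\in\Theta$, a fraction $p/q\in[0,1]$ with $q\le n$ and $|q\theta-p|<1/n$. Then $q\ge(cn)^{1/(3-\alpha)}$, so $|\theta-p/q|\le Cn^{-\alpha}$. Put
$$F(x)=\int_\Theta H(x_2+\theta x_1-\theta^2)\,d\theta .$$
This function is bounded, continuous and nondecreasing in $x_2$. It satisfies $F(0,0)=0$ and $F(0,1)=|\Theta|$.

Replace each $\theta$ in the integrand by its fraction. The integrand is the indicator of an interval in $\theta$, so we obtain a member of $\mathcal H_n$ within $Cn^{-\alpha}$ of $F$ on all of $\mathbb R^2$. Its coefficients are $O(n^{-\alpha})$, and at most two of its lines pass through any point.

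Let $y_j$ be the centre of $B_j$. Choose $\tau_j\to0$, smaller than the radius of $B_j$, with $\omega_0(\tau_j)\le16^{-j}/j$. Define
$$f(x)=\sum_{j\ge1}16^{-j}F\big((x-y_j)/\tau_j\big).$$
Approximate the $j$th term from $\mathcal H_{\lfloor2^{-j}n\rfloor}$, omitting it if $2^j>n$. With (4.3), this gives
$$E_n(f)\le C\sum_j16^{-j}(2^{-j}n)^{-\alpha}\le Cn^{-\alpha}.$$
By monotonicity, $\omega(f|_{B_j},\tau_j)\ge16^{-j}|\Theta|\ge j|\Theta|\,\omega_0(\tau_j)$. This proves (ii) for $d=2$.

**The case $d\ge3$.** Write $x=(x',x_d)$. We call
$$F(x)=\int\varphi(\theta)H(\Phi_x(\theta))\,d\theta,\qquad\Phi_x(\theta)=x_d+\theta\cdot x'-R|\theta|^2+b,$$
a *basic function* if $R>0$, $\varphi\in C_c^\infty((0,1)^{d-1})$, and $\nabla_\theta\Phi_x\ne0$ on $\operatorname{supp}\varphi$ for all $x\in\Omega$. Basic functions are smooth.

Together with the constants, they span a dense subspace of every $C^s(\Omega)$. To see this, it suffices to approximate $p(x_d+\theta_0\cdot x')$, where $p$ is a polynomial and $\theta_0\in(0,1)^{d-1}$, since these functions span the polynomials. Choose $\varphi_0\in C_c^\infty(\mathbb R^{d-1})$ whose image under $u\mapsto2\theta_0\cdot u$ has density $p'$ on $[-1,d+1]$. Take $\varphi(\theta)=R^{d-1}\varphi_0(R(\theta-\theta_0))$ and $b=R|\theta_0|^2$. With $\theta=\theta_0+u/R$,
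$$\Phi_x=x_d+\theta_0\cdot x'-2\theta_0\cdot u+(u\cdot x'-|u|^2)/R .$$
By the implicit function theorem, $F$ is smooth in $(x,1/R)$ near $1/R=0$. At $1/R=0$ it is the given function plus a constant.

The next lemma uses random thresholds, in the spirit of the stratified sampling of Beck (1984) and Makovoz (1996). The directions cannot be sampled freely, so the amount of randomness is adapted to the gaps between rational points.

**Lemma 8.** *Let $d\ge3$ and let $F$ be basic. There is a random sum $G$ of $O(\log n)$ members of $\mathcal H_n$, with coefficients $O(n^{-d})$ and independent, continuously distributed thresholds, such that $\|F-G\|_\infty\le N^dn^{-\alpha_d}$ with probability tending to one.*

**Proof.** *Step 1: a partition of unity.* Put $\delta=n^{-d/(d-1)}$. Let $\rho$ run through $\delta,2\delta,4\delta,\dots$, up to the first value exceeding $N/n$. Define
$$D_\rho=\{\theta:\operatorname{dist}(p\cdot\theta,\mathbb Z)\le N/n\text{ for some }p\in\mathbb Z^{d-1},\ 0<|p|\le N/(n\rho)\}.$$
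These sets decrease, and the last one is empty. Choose cutoffs $\eta_\rho$ that equal one on $D_\rho$, are supported within $N\rho$ of it, and have $j$th derivatives $O((N\rho)^{-j})$. Set
$$\varphi_\delta=\varphi(1-\eta_\delta),\qquad\varphi_\rho=\varphi(\eta_{\rho/2}-\eta_\rho)\quad(\rho>\delta).$$
Then $\sum_\rho\varphi_\rho=\varphi$, and $\varphi_\rho$ vanishes on $D_\rho$.

*Step 2: a measure estimate.* We claim that, uniformly in $x\in\Omega$,
$$\big|\{\theta\in\operatorname{supp}\varphi_\rho:|\Phi_x(\theta)|\le2\rho\}\big|\le CN^{d+2}\delta.\tag{4.4}$$
This is clear for $\rho=\delta$. For $\rho>\delta$, put $\tau=3N^2/n$ and $P_0=2N/(n\rho)$, so that $1\le P_0\le Nn^{1/(d-1)}$. The support of $\varphi_\rho$ is covered by the slabs $|p\cdot\theta+p_0|\le\tau$, where $(p,p_0)$ is primitive and $0<|p|\le P_0$.

The relevant level sets of $\Phi_x$ are spheres with bounded centres and radii comparable to one. By the coarea formula, it suffices to bound the area that the slabs cut from such a sphere, and multiply by $C\rho$.

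If $d\ge4$, each slab cuts an area $O(\tau/|p|)$, and $O(|p|)$ values of $p_0$ matter. The resulting bound is $C\rho\tau P_0^{d-1}\le CN^{d+1}\delta$.

If $d=3$, consider a circle with centre $z$ and radius $s$. Let $\nu(\eta)$ count the lines $p\cdot\theta+p_0=0$ with $P\le|p|<2P$ whose distance from $z$ differs from $s$ by at most $\eta\le C$. We show that
$$\nu(\eta)\le C(P+P^3\sqrt\eta).\tag{4.5}$$
For $\eta\ge cP^{-2}$ this follows from the trivial bound $CP^2(1+P\eta)$.

For smaller $\eta$ we use the classical determinant argument. The points $sp/(p\cdot z+p_0)$ lie within $C\eta$ of the unit circle, and their denominators have size comparable to $P$. Hence the points of distinct lines are $cP^{-2}$ apart, and nondegenerate triangles formed by them have area at least $cP^{-3}$. Divide the annulus into $O(P)$ sectors whose angle is a small multiple of $1/P$. The points in one sector must be collinear. A line meets the annulus in at most two segments of length $O(\sqrt\eta)$. Each sector therefore contains $O(1+P^2\sqrt\eta)$ points, which proves (4.5).

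A line at distance about $\eta$ from tangency contributes arcs of total length at most $C(\tau/P)/\sqrt{\max(\eta,\tau/P)}$. Summing over dyadic $\eta$ and $P\le P_0$, and multiplying by $C\rho$, gives
$$C\rho\big(\sqrt{\tau P_0}+\tau P_0^2\log n\big)\le CN^5n^{-3/2}.$$
This proves (4.4).

*Step 3: quadrature at rational points.* Fix a nonnegative $W\in C_c^\infty(1/2,1)$ with integral one. For integers $q\ge1$ put $w_q=W(q/n)/(nq^{d-1})=O(n^{-d})$. Suppose that $\psi$ is supported in $\operatorname{supp}\varphi$, vanishes on $D_\rho$, and has $j$th derivatives $O(\rho^{-j})$. Poisson summation gives
$$\begin{aligned}\sum_qw_q\sum_{y\in\mathbb Z^{d-1}}\psi(y/q)&=\sum_{p\in\mathbb Z^{d-1}}\sum_q\frac{W(q/n)}n\int\psi(\theta)e^{-2\pi iqp\cdot\theta}\,d\theta\\&=\int\psi+\mathrm{negl}.\end{aligned}\tag{4.6}$$
Indeed, the terms with $|p|>N/(n\rho)$ have a negligible sum, by integration by parts. For the other $p\ne0$, the sum over $q$ is $O((n\operatorname{dist}(p\cdot\theta,\mathbb Z))^{-r})=O(N^{-r})$ wherever $\psi(\theta)\ne0$.

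Choose $k_0\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,r$. Put $H_\rho(t)=\int k_0(u)H(t-\rho u)\,du$. The $r$th derivative of $t\mapsto\int\varphi_\rho H(\Phi_x-t)$ is $O((N\rho)^{-r})$, as one sees in polar coordinates. So replacing $H$ by $H_\rho$ changes $\int\varphi_\rho H(\Phi_x)$ negligibly. By (4.6),
$$F(x)=\sum_{\rho,q,y}w_q\varphi_\rho(y/q)H_\rho(\Phi_x(y/q))+\mathrm{negl}.\tag{4.7}$$

*Step 4: random thresholds.* Write $k_0=c_1k_1-c_2k_2$, with bounded probability densities $k_1,k_2$ on $(-1,1)$. In each term of (4.7), replace $H_\rho(t)$ by
$$c_1H(t-\rho u_1)-c_2H(t-\rho u_2),$$
where $u_i$ has density $k_i$ and all these variables are independent. The normals are the vectors $(y,q)\in\{0,\dots,n\}^d$. So the resulting function $G$ has the required form, and its expectation is the sum in (4.7).

At a given $x$, only the terms with $|\Phi_x(y/q)|\le\rho$ are random. Apply (4.6) to $\varphi_\rho^2$ times a smooth cutoff in $\Phi_x/\rho$, and use (4.4). For large $r$, the squared coefficients of the random terms sum to at most
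$$Cn^{-d}N^{d+2}\delta\log n=CN^{d+2}n^{-2\alpha_d}\log n .$$
Apply Hoeffding's inequality on a grid of mesh $n^{-d-3}$, separately to the terms with positive and with negative coefficients. Each of these two sums is monotone in every coordinate, and its expectation has Lipschitz constant at most $n^3$. The bound on the grid therefore extends to $\Omega$. □

Almost surely, no $d+1$ of the hyperplanes have a common point, even when finitely many independent $G$ are added. Take $\varepsilon$ with $d\varepsilon<\alpha_d-\alpha$. By (4.3), every $F$ in the dense subspace has the following property: for a sequence of integers $n\to\infty$ there are $G\in\mathcal H_n$ with
$$\limsup_{l\to\infty}\|F-G^l\|_\infty=o(n^{-\alpha}).\tag{4.8}$$
After adding one neuron with a tiny coefficient, we may assume that $G$ has a jump in any prescribed ball $U$. Choose a point of $U$ on that hyperplane and on no other. Looking across the hyperplane at this point gives
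$$\liminf_{l\to\infty}\omega(G^l|_U,1/l)>0.\tag{4.9}$$

Starting from $f_0=0$, we now construct networks $f_j$ and, for $j\ge1$, numbers $0<t_j\le1/j$ such that
$$E_m(f_j)\le(2-2^{-j})m^{-\alpha}\quad(m\ge1),\qquad\omega(f_j|_{B_j},t_j)\ge j\,\omega_0(t_j).\tag{4.10}$$
Suppose that $f_j$ is given. By Proposition 1 there is $m_0$ such that $E_m(F)\le m^{-\alpha}/2$ whenever $m\ge m_0$ and $\|F-f_j\|_{C^{d+1}}\le1$. Put
$$\eta=2^{-j-3}\min\{m_0^{-\alpha},\omega_0(t_1),\dots,\omega_0(t_j)\}.$$
Choose $F$ in the dense subspace with $\|F-f_j\|_{C^{d+1}}\le\eta$. By (4.8), choose $n>m_0$ and $G\in\mathcal H_n$, with a jump in $B_{j+1}$, such that
$$\|F-G^l\|_\infty\le\min(\eta,n^{-\alpha}/2)$$
for all large $l$. Take $f_{j+1}=G^l$ and $t_{j+1}=1/l$. By (4.9), the second condition in (4.10) holds if $l$ is large. The first holds because
$$E_m(f_{j+1})\le\begin{cases}E_m(f_j)+2\eta,&m<m_0,\\ m^{-\alpha},&m_0\le m<n,\\0,&m\ge n.\end{cases}$$

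The $f_j$ converge uniformly to a function $f$ with $\|f-f_j\|_\infty\le\omega_0(t_j)/2$. Hence $E_m(f)\le2m^{-\alpha}$ for all $m$, while
$$\omega(f|_{B_j},t_j)\ge(j-1)\,\omega_0(t_j).$$
Every open ball in $\Omega$ contains $B_j$ for infinitely many $j$. This proves (ii), and Theorem 1 follows. □

## 5. Conclusions

For logistic networks with weights on a scaled grid in $d\ge2$ variables, the order $d^2/(2(d-1))$ separates the rates that force Hölder continuity from those that force no modulus of continuity. Above this order, the scales of networks attaining the rate for a nonconstant function grow at most polynomially. Below it, the approximating networks can become steep arbitrarily fast without losing the rate.

We have not decided the case $\alpha=\alpha_d$ or found the best Hölder exponent above it. The proof of (i) uses the rationality of the logistic function in $e^t$, and we make no claim for other nearly exponential activations.
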